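# When Clustering Creates Local Minima in Distributed Prediction Error Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a sensor network that identifies a linear state-space model by minimizing a sum of local prediction errors. The sensors are grouped into clusters, each cluster runs its own predictor, and the predictors share their poles. We ask which groupings guarantee that every local minimum is global when the model is fully parametrized. For Kalman predictors, only two do: all sensors separate, or all sensors together. More generally, let each predictor keep $r$ copies of every mode. With two or more clusters, the guarantee holds if and only if $r$ is at least the size of the largest cluster. Above this threshold we exhibit a direction that lowers the error covariances of all the clusters at once. Below it we construct robust spurious minima that survive substantial overestimation of the order. Finally, we show that identical clusters observing two diffusion modes can produce exponentially many spurious minima.

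## I. Introduction

A sensor network that learns the dynamics of a field usually does so by local search, because the estimate must be updated as the data arrive and without gathering them in one place. The reliability of the search depends on the shape of the cost function. That shape depends in turn on the architecture, since a measurement can be predicted only from the data available at its location.

In this paper we study this dependence for the incremental recursive prediction error (IRPE) algorithm of Ram, Veeravalli and Nedić [1], whose convergence theorem promises only a local minimum. They compare three architectures. In the *standard* scheme each sensor predicts its own measurements. In the *hybrid* scheme each cluster of sensors is predicted jointly. In the *centralized* scheme the whole network is predicted jointly. In their gas-leak experiment the standard scheme stopped at a wrong location, while the other two found the source.

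This suggests that pooling measurements removes local minima, and we ask whether that is a property of the architecture itself. We therefore drop the physical parametrization and couple the clusters only through the poles of the field. The answer is then the reverse of what the experiment suggests. The standard cost never has a spurious local minimum, and every properly hybrid architecture can have one.

Much is known for a single predictor. Åström and Söderström [3] proved that the asymptotic cost of a scalar ARMA model of sufficient order has no spurious stationary points. Stoica and Söderström [4] treated vector moving averages, and Baratchart and Olivi [5] proved a counterpart in matrix $H_2$ approximation. For state-space controllers and filters, minimal stationary points are globally optimal [6], as are informative ones [7]. Simpson and Diehl [8] recently proved unimodality when only the Kalman gain is unknown. These results do not extend to a sum of costs with shared parameters, since a sum of unimodal functions need not be unimodal. Fitting rank-one residues at fixed poles, which appears in our constructions, is also a step in matrix vector fitting [9]. We know of no earlier result relating local minima to the partition of the outputs.

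Our contribution is an exact threshold for networks with at least two clusters. Its positive half extends [3] and [4] to any number of vector processes with common poles. Its negative half shows that the single-predictor guarantees of [5]–[7] have no network analogue.

Section II formulates the problem and Section III fixes notation. Section IV defines the cost and outlines the argument, and Section V collects preliminaries. The main results are in Section VI, with extensions in Section VII. Section VIII applies the analysis to two diffusion modes, and Section IX concludes. The proofs are in the Appendix.

## II. Problem Formulation

There are $m$ sensors, each making one scalar measurement per time slot. They are partitioned into $K$ clusters of sizes $p_1,\dots,p_K$, and we put $p=\max_c p_c$. The measurements of cluster $c$ are stationary and obey

$$\Theta_c(k+1)=D^*\Theta_c(k)+W_c(k),\qquad R_c(k)=H_c^*\Theta_c(k)+V_c(k). \tag{1}$$

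The $n\times n$ matrix $D^*$ is stable and nonderogatory, which holds in particular when its eigenvalues are distinct and inside the unit circle. The noises $W_c$ and $V_c$ are zero-mean, white and mutually uncorrelated, with $\operatorname{Cov}V_c\succ0$.

As in [1], nothing is assumed about the joint statistics of different clusters. If all the $\Theta_c$ coincide, we say that the system has a *common state*. All the matrices in (1) are unknown.

Fix an *order* $q\ge n$ and a *multiplicity* $r\ge1$. The clusters share a polynomial $a(z)=1+a_1z^{-1}+\dots+a_qz^{-q}$, whose roots we call the *poles*. Let $D_a$ be its companion matrix, and let $\mathbf D$ be block diagonal with $r$ copies of $D_a$. Cluster $c$ chooses matrices $H_c,G_c$ and runs

$$\phi_c(k+1)=(\mathbf D-G_cH_c)\phi_c(k)+G_cR_c(k),\qquad \epsilon_c(k)=R_c(k)-H_c\phi_c(k). \tag{2}$$

For $r=1$ this is the time-invariant Kalman predictor used in [1], with its gain parametrized directly [2]. The standard scheme is the case $K=m$, and the centralized scheme is the case $K=1$.

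## III. Notation

For a real rational matrix function $F$ without poles on the unit circle, put $F^\dagger(z)=F(1/z)^T$ and $F^{-\dagger}=(F^\dagger)^{-1}$. We write $\langle F\rangle$ for its mean over the circle, and $\|F\|^2=\operatorname{tr}\langle FF^\dagger\rangle$. The symbol $[F]_+$ denotes the strictly causal part of its Fourier series, that is, the terms in $z^{-1},z^{-2},\dots$

A local minimum is *spurious* if it is not global. An open set $U$ with compact closure is a *trap* for a continuous function $g$ if the minimum of $g$ over $\bar U$ exceeds $\inf g$ and is not attained on $\partial U$.

A trap contains a spurious local minimum, and a descent path that starts in it below the boundary values never leaves it. Traps are also robust. If $g(y_0)<\min_{\bar U}g$, then $U$ is a trap for every continuous function that is uniformly close enough to $g$ on $\bar U\cup\{y_0\}$.

## IV. Overview of the Analysis

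### A. Cost function

The filter from $R_c$ to $\epsilon_c$ is $T_c^{-1}$, where

$$T_c(z)=I+H_c(zI-\mathbf D)^{-1}G_c=B_c(z)/a(z).$$

Here $B_c$ is a matrix polynomial in $z^{-1}$ of degree at most $q$ with constant term $I$. We identify the predictors with the coefficient vector $x=(a,B_1,\dots,B_K)$. Let $X$ be the set of such vectors for which $\mathbf D$ and all the $\mathbf D-G_cH_c$ are stable. Equivalently, $a$ and all the $\det T_c$ have no zeros in $|z|\ge1$.

With $\Phi_c$ the spectral density of $R_c$, the cost of [1] is

$$f(x)=\sum_{c=1}^K\operatorname{tr}\Sigma_c,\qquad \Sigma_c=\operatorname{Cov}\epsilon_c=\langle S_c\rangle,\qquad S_c=T_c^{-1}\Phi_cT_c^{-\dagger}. \tag{3}$$

The true Kalman predictors belong to $X$. Hence $x$ is a global minimum exactly when every $\epsilon_c$ is the innovation of $R_c$, that is, when every $S_c$ is constant.

### B. Overview of the argument

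When $r\ge p$, we find one motion of the poles that every cluster can follow while lowering its own error. When $r<p$, the residues of $T_c$ are subject to a rank constraint, and a cluster may be unable to follow.

The simplest obstruction has $r=1$, a cluster of two sensors, and four poles $t_j$ with residues $h_jg_j^T$. Put $\chi(z)=\prod_j(z-t_j)$, and let $N$ be an invertible $2\times2$ matrix. Adding $N/\chi'(t_j)$ to the $j$-th residue changes the transfer function by $N/\chi(z)$, so its first three Markov parameters are unchanged. The new residues again have rank one if and only if

$$g_j^TN^{-1}h_j=-1/\chi'(t_j),\qquad j=1,\dots,4.$$

These are four linear equations in the four entries of $N^{-1}$. A generic model therefore has an isolated *twin*. When the poles are small, the leading Markov parameters dominate the cost, and a local minimum forms near the twin. On its own the cluster could escape by moving the poles, but another cluster holds them in place.

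## V. Preliminaries

### A. Two descriptions of the parameter set

If $r\ge p$, every polynomial $B_c$ of the stated form can be realized by assigning one copy of $D_a$ in observer form to each sensor. Then $X$ is an open subset of a Euclidean space.

For any $r$, suppose that the poles $s_1,\dots,s_q$ are real and distinct. Diagonalizing $D_a$ shows that the realizable filters are exactly

$$T_c=I+\sum_{j=1}^q\frac{M_{cj}}{z-s_j},\qquad \operatorname{rank}M_{cj}\le r. \tag{4}$$

Up to relabeling of the poles, $(s,M)$ are coordinates on this open part of $X$.

### B. The centralized cost

**Proposition 1.** *If $K=1$ and $r=1$, then $f$ has no spurious local minimum.*

We record this for comparison and do not claim it as a contribution. For minimal predictors it is a discrete-time variant of the result in [6], and the argument follows the optimal projection equations [10]. A proof is included in Appendix D.

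## VI. Local Minima of the Hybrid Cost

### A. Main results

**Theorem 1.** *Let $r\ge p$. For every system (1) and every $x\in X$, there is a direction along which the derivatives satisfy $\dot\Sigma_c\preceq0$ for all $c$. Moreover, $\dot\Sigma_c\ne0$ for each cluster whose predictor is not optimal. Consequently, every stationary point of $f$ is a global minimum.*

**Theorem 2.** *Let $K\ge2$, $r<p$ and $\nu=q-n$. Let $\ell\ge 1$ be the smaller of $K-1$ and the number of clusters of size greater than $r$.*

*(a) If*
$$n\ge(r+1)^2\Big(\Big\lceil\frac{\nu}{r+1}\Big\rceil+1\Big),$$
*then there is a system with a common state for which $f$ has $2^\ell-1$ pairwise disjoint traps.*

*(b) If $1\le\nu\le\ell$ and*
$$rq<(r+1)(n-2r-1),$$
*then there is a system for which $f$ has a trap.*

*In both cases $D^*$ has distinct real eigenvalues, $\operatorname{Cov}W_c\succ0$ and $\operatorname{Cov}V_c=I$. The traps persist under all sufficiently small perturbations of the system.*

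The theorems are proved in Appendices A and B. Together with Proposition 1 they answer our question.

**Corollary 1.** *Fix the partition and $r$. Call them benign if $f$ has no spurious local minimum for any $n$, any $q\ge n$ and any system (1).*

1. *For $K\ge2$, they are benign if and only if $r\ge p$.*
2. *For $r=1$, they are benign if and only if $K=m$ or $K=1$.*

Thus three sensors are enough for a failure. By Theorem 2(a) with $n=q=4$, a pair together with a singleton can be trapped, although neither three singletons nor one triple can.

### B. Communication and memory requirements

Only the cost of cluster $c$ depends on $B_c$. Hence only the $q$ coefficients of $a$ need to travel around the cycle, whatever the value of $r$. Reaching the threshold $r=p$ requires no additional communication. It raises the dimension of a cluster's predictor from $n$ to at most $pn$.

### C. More copies versus more poles

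One might hope to obtain the same guarantee more cheaply by adding poles. Theorem 2(b) limits this. With enough clusters of size $p\ge2$, predictors of multiplicity $p-1$ can be trapped whenever their dimension is below $p(n-2p+1)$. Predictors of multiplicity $p$ and dimension $pn$ are never trapped.

For pairs of sensors, Kalman predictors can therefore fail at every order from $n$ to $2n-7$, while two copies of $n$ modes always succeed.

## VII. Extensions

### A. Likelihood cost

Theorems 1 and 2 also hold for the Gaussian likelihood cost $\sum_c\log\det\Sigma_c$, as does Theorem 3 below. For Theorem 1 this follows from $\dot\Sigma_c\preceq0$. For the other two, expansion (7) shows that both costs have the same weak-signal limit.

### B. Other parametrizations

A spurious local minimum in $X$ pulls back to one under any continuous parametrization onto $X$. Theorem 2 is therefore not an artifact of a canonical form. Theorem 1 concerns the coefficients $(a,B_c)$, and it need not survive restriction to a lower-dimensional physical family. In particular, it does not conflict with the experiment in [1], where only the location of the source was unknown.

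## VIII. Application

The systems behind Theorem 2 use one cluster with a much stronger signal than the others. We now show that identical clusters and two modes can also produce traps.

*Field model.* The field has two uncorrelated modes of unit variance and similar decay rates. Thus $D^*=\operatorname{diag}(\lambda+\delta,\lambda-\delta)$ with $0<\lambda<1$, and $\operatorname{Cov}W=I-D^{*2}$. The state is common.

*Observation model.* Every cluster has at least two sensors and $\operatorname{Cov}V_c=I$. Its observation matrix satisfies

$$H_c^{*T}H_c^*=\mu^2\begin{pmatrix}1&\kappa\\ \kappa&1\end{pmatrix},\qquad 0<\kappa<1.$$

Here $\mu$ is the signal amplitude, and $\kappa$ is the cosine of the angle between the two mode shapes as the cluster sees them. For closely spaced sensors, $\kappa$ is near $1$.

**Theorem 3.** *Let $q=2$ and $r=1$. Let $e\in\{\pm1\}^K$ have mean $\bar e\in(0,1)$, and suppose that*

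$$4\kappa^2\bar e^{\,2}>1+\kappa^2. \tag{5}$$

*For every $\eta>0$, if $\delta$ and then $\mu$ are taken small enough, $f$ has a trap on which the poles are within $\eta\delta$ of $\lambda\pm\bar e\delta$. Different vectors $e$ give disjoint traps.*

The proof is in Appendix C. In these traps the clusters with $e_c=-1$ attach each mode shape to the wrong pole. The network settles on a compromise in which the gap between the poles shrinks by the factor $\bar e$.

When $\kappa^2>1/3$, condition (5) allows any set of clusters below a fixed positive fraction to be mislabeled. The number of traps then grows exponentially in $K$.

For example, take nine clusters of three sensors, as in [1], and $\kappa=0.85$. One mislabeled cluster gives $\bar e=7/9$, and (5) holds. There are at least nine traps, each underestimating the gap by about 22%. For the same 27 sensors and the same order, neither the standard nor the centralized cost has a spurious local minimum.

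## IX. Conclusions

In fully parametrized models, the spurious minima of the hybrid cost come from combining shared poles with predictors whose residues have restricted rank. With two or more clusters, they are excluded for all systems exactly when that restriction is removed.

Our traps arise for weak signals and closely spaced poles, so they are shallow. We have not estimated how often they occur in typical systems, or how often the stochastic recursion enters them. It also remains open whether a sufficiently large order, depending on $n$ and $p$, removes all spurious minima when $r<p$.

## Appendix

### A. Proof of Theorem 1

Let $a^*(z)=\det(I-z^{-1}D^*)$. On the unit circle put $v=|a^*|^2/|a|^2>0$ and $P_c=|a^*|^2\Phi_c$. Then $P_c$ is a trigonometric polynomial of degree at most $n\le q$, and

$$vS_c=B_c^{-1}P_cB_c^{-\dagger}.$$

Define $E_c=[S_c]_+$ and $\Omega_c=\Sigma_c+E_c$, so that $S_c=E_c+\Omega_c^\dagger$. On the circle, $\Omega_c+\Omega_c^\dagger=S_c+\Sigma_c\succ0$. By the minimum principle, the Hermitian part of $\Omega_c$ is positive definite throughout $|z|\ge1$. Hence $\Omega_c^{-1}$ is causal and stable, as is $B_c^{-1}$.

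Consider the direction

$$\dot a=a\,[v]_+,\qquad \dot B_c=B_c\,\big[vS_c\Omega_c^{-\dagger}\big]_+. \tag{6}$$

We first check that it is admissible. The function $\dot B_c$ is strictly causal. It also equals $P_cB_c^{-\dagger}\Omega_c^{-\dagger}$ minus the product of $B_c$ and a series in nonnegative powers of $z$. Neither term contains $z^{-i}$ with $i>q$. So $\dot B_c$ is a polynomial in $z^{-1}$ of degree at most $q$ without constant term. The same argument applies to $\dot a$. Since $r\ge p$, the set $X$ is open and contains a segment through $x$ in this direction.

Now drop the index $c$. We have

$$\Delta:=T^{-1}\dot T=B^{-1}\dot B-\frac{\dot a}{a}I=\big[v(S-\Omega^\dagger)\Omega^{-\dagger}\big]_+=\big[vE\Omega^{-\dagger}\big]_+,$$

and $\dot S=-\Delta S-S\Delta^\dagger$. Both $\Delta$ and $E$ are strictly causal, so

$$\langle\Delta S\rangle=\langle\Delta E^\dagger\rangle=\langle vE\Omega^{-\dagger}E^\dagger\rangle.$$

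Therefore

$$\dot\Sigma=-\big\langle vE(\Omega^{-\dagger}+\Omega^{-1})E^\dagger\big\rangle=-\big\langle v\,E\,\Omega^{-1}(S+\Sigma)\,\Omega^{-\dagger}E^\dagger\big\rangle\preceq0.$$

This vanishes only when $E=0$, that is, when $S$ is constant and the predictor is optimal. ∎

### B. Proof of Theorem 2

We reduce the problem to rational approximation, construct isolated twins, realize them by a system (1), and then hold the poles in place with one further sensor.

#### 1) Weak signals

Let $\operatorname{Cov}V_c=I$ and $\Pi_c=\operatorname{Cov}\Theta_c$. Put

$$Z_c^*=H_c^*(zI-D^*)^{-1}D^*\Pi_cH_c^{*T}.$$

For distinct poles $s_j\in(-1,1)$ and residues $M_{cj}$ of rank at most $r$, define

$$J(s,M)=\sum_c\|Z_c-Z_c^*\|^2,\qquad Z_c=\sum_{j=1}^q\frac{M_{cj}}{z-s_j}.$$

Throughout, $D^*$ has distinct real eigenvalues, so $J$ attains the value $0$.

**Lemma 1.** *Let $U$ be a trap for $J$, and replace every $H_c^*$ by $\mu H_c^*$. For all small $\mu>0$, the filters $T_c=I+\mu^2Z_c$ with $(s,M)\in U$ form a trap for $f$. It persists under small perturbations of the system.*

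*Proof.* After the replacement, $\Phi_c=I+\mu^2(C_c+Z_c^*+Z_c^{*\dagger})$ for a constant matrix $C_c$. For $(s,M)$ in a compact set and small $\mu$, the filters belong to $X$. Expand $T_c^{-1}$ in powers of $\mu^2$ and use the fact that strictly causal terms have mean zero. This gives, uniformly on the compact set,

$$\Sigma_c=I+\mu^2C_c+\mu^4\big\langle(Z_c-Z_c^*)(Z_c-Z_c^*)^\dagger-Z_c^*Z_c^{*\dagger}\big\rangle+O(\mu^6). \tag{7}$$

Hence $f=\text{const}+\mu^4\big(J+O(\mu^2)\big)$. Apply this on $\bar U$ and at a zero of $J$, and use (4) and the robustness of traps. Persistence follows from robustness as well, since $f$ depends continuously on the system, uniformly on compact subsets of $X$. ∎

**Lemma 2.** *Suppose that some sensors have zero rows in the matrices $H_c^*$. Let $J^0$ be the function $J$ of the network without them. Disjoint traps for $J^0$ yield disjoint traps for $J$.*

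*Proof.* Write $J=J^0+J^1$, where $J^1$ is the total squared norm of the entries of the $Z_c$ that involve a deleted sensor. Passing to a submatrix preserves the rank bound, and so does padding with zeros.

Given a trap $U^0$, let $U$ consist of the points that restrict into $U^0$ and satisfy $J^1<1$. Its closure is compact, because the functions $1/(z-s_j)$ are uniformly linearly independent on $\bar U^0$. Every minimizer of $J$ on $\bar U$ has $J^1=0$ and restricts to a minimizer of $J^0$ on $\bar U^0$. It therefore lies in $U$ and has positive cost. ∎

By these lemmas it suffices to find traps for $J$ in a smaller network. That network consists of at most $\ell$ clusters of size $\rho=r+1$ and one singleton, which we call the *anchor*.

#### 2) Isolated twins

Put $d=\lceil\nu/\rho\rceil$ and $L=q-d-1\ge1$. Given nodes $t_1,\dots,t_n$ and $\rho\times\rho$ matrices $M_{cj}^*$, define the moments

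$$Q_{c,i}(s,M)=\sum_{j=1}^qM_{cj}s_j^i-\sum_{j=1}^nM_{cj}^*t_j^i,\qquad i\ge0.$$

**Lemma 3.** *Let $c$ range over one cluster in case (a), and over $\nu$ clusters in case (b). There are distinct reals $t_1,\dots,t_q$, the first $n$ of them nonzero, rank-one matrices $M_{cj}^*$, and matrices $M_{cj}^0$ with the following properties.*

1. *For every $c$, $\sum_{j\le n}M_{cj}^*/t_j=I$.*
2. *The point $(s,M)=(t,M^0)$ is an isolated solution of*
$$s_j=t_j\ \ (j\le n),\qquad \operatorname{rank}M_{cj}\le r,\qquad Q_{c,0}=\dots=Q_{c,L-1}=0. \tag{8}$$
3. *For every $c$, $Q_{c,L}(t,M^0)\ne0$.*

*Proof.* **Step 1: polynomial form.** Put $\chi=\prod_{j\le n}(z-t_j)$ and $\psi=\prod_{j>n}(z-s_j)$. When $s_j=t_j$ for $j\le n$, we can write

$$\sum_{j\le q}\frac{M_{cj}}{z-s_j}-\sum_{j\le n}\frac{M_{cj}^*}{z-t_j}=\sum_{i\ge0}Q_{c,i}z^{-i-1}=\frac{N_c}{\chi\psi},$$

where $N_c$ is a matrix polynomial in $z$. The moment equations in (8) say that $\deg N_c\le d$. In that case $Q_{c,L}$ is the coefficient of $z^d$ in $N_c$. The residues are

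$$M_{cj}=M_{cj}^*+\frac{N_c(t_j)}{\chi'(t_j)\psi(t_j)}\quad(j\le n),\qquad M_{cj}=\frac{N_c(s_j)}{\chi(s_j)\psi'(s_j)}\quad(j>n). \tag{9}$$

Since $\rho=r+1$, the rank condition says that these matrices are singular.

**Step 2: the base point.** Let $\mathcal N$ be the space of $\rho\times\rho$ matrix polynomials of degree at most $d$. Its dimension is $\rho^2(d+1)$. Choose a diagonal $N^0\in\mathcal N$ whose diagonal entries are monic of degree $d$, such that $\det N^0$ has $\rho d$ distinct real roots. Take $\nu$ of these roots as $t_{n+1},\dots,t_q$.

For $N$ near $N^0$, these roots continue smoothly to a vector $s(N)\in\mathbb R^\nu$ of roots of $\det N$. The differential $ds$ at $N^0$ is onto. Let $\psi_N$ be the monic polynomial with roots $s(N)$, and put $\Lambda_N=\psi_NN^{-1}$.

We claim that a derivative $\dot\Lambda$ at $N^0$, in a direction $\dot N\neq0$, vanishes at no more than $\rho d$ points other than roots of $\det N^0$. At any such zero, $\dot N=(\dot\psi/\psi)N^0$. Suppose there are more than $\rho d$ of them. Then the off-diagonal entries of $\dot N$ vanish identically. Each function $\dot N_{ii}/N^0_{ii}-\dot\psi/\psi$ is proper with denominator $\det N^0$, so it too vanishes identically. The entries $N^0_{ii}$ have no common root, so the strictly proper function $\dot\psi/\psi$ has no poles and is zero. Thus $\dot N=0$, a contradiction.

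In particular, the linear functionals

$$\pi_{t,h,g}(\dot N)=g^T\dot\Lambda(t)h,\qquad t\in\mathbb R,\quad h,g\in\mathbb R^\rho,$$

span the dual of $\mathcal N$. They depend rationally on $(t,h,g)$. Hence, on any fixed subspace, a generic family of them whose size equals the dimension of the subspace is linearly independent.

**Step 3: rigidity.** We choose $t_j$, $h_{cj}$ and $g_{cj}$ for $j\le n$ so that the linear system

$$\pi_{t_j,h_{cj},g_{cj}}(\dot N_c)=0\ \ \text{for all }c,j,\qquad ds(\dot N_c)\ \text{independent of }c \tag{10}$$

has only the zero solution. In case (a) we have $n\ge\dim\mathcal N$, so a generic choice works.

In case (b), put $n'=\rho^2(d+1)-\nu+1$. The hypothesis and the inequality $\rho d\le\nu+r$ give $n\ge n'$. Also $n'>\rho d$, because $\nu\le\rho d$ and $\rho\ge2$. The kernel of $ds$ has dimension $n'-1$. Choose distinct nodes $t_j$ and functionals $\pi_j$ at these nodes so that any $n'-1$ of $\pi_1,\dots,\pi_{n'}$ are independent on $\ker ds$.

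Let $w\in\mathbb R^\nu$ be nonzero, and let $\mathcal V=ds^{-1}(\mathbb Rw)$, which has dimension $n'$. Suppose that $\pi_1,\dots,\pi_{n'}$ all annihilate some nonzero $\dot N\in\mathcal V$. Then $\dot N$ spans the common kernel in $\mathcal V$ of any $n'-1$ of them. By Step 2, $\dot\Lambda(t_j)\ne0$ for some $j\le n'$. Changing the vectors $h,g$ at that node makes $\pi_j(\dot N)\neq0$. So for every $w$ there is a choice of vectors, at the same nodes, whose common kernel meets $\mathcal V$ only in $0$.

The image of that kernel under $ds$ does not contain $w$, and $ds$ is injective on the kernel. Now choose the clusters one at a time, taking $w$ in the intersection of the previous images whenever that intersection is nonzero. After $\nu$ clusters the intersection is zero, and (10) has only the zero solution.

**Step 4: the true residues.** Define

$$M_{cj}^*=-\frac{h_{cj}g_{cj}^T}{\chi'(t_j)\,g_{cj}^T\Lambda_{N^0}(t_j)h_{cj}},\qquad A_c=\sum_{j\le n}\frac{M_{cj}^*}{t_j}.$$

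The conclusion of Step 3 is the nonvanishing of a rational function of the data, so it holds generically. Generically, the $t_j$ with $j\le n$ are also distinct, nonzero and not roots of $\det N^0$, and the denominators above are nonzero.

The matrix $A_c$ is generically invertible too. To see this, let $\mathbf e_j$ be the unit vectors, with indices modulo $\rho$. Take $h_{cj}=\mathbf e_j$ and $g_{cj}=\mathbf e_j+\alpha\mathbf e_{j+1}$ for $j\le\rho$, and take both vectors equal to $\mathbf e_1$ for $j>\rho$. The denominators do not depend on $\alpha$, since $\Lambda_{N^0}$ is diagonal. So $A_c$ is a constant plus $\alpha$ times a weighted cyclic permutation matrix, and it is invertible for large $\alpha$. Fix data with all these generic properties.

Let $M^0$ be given by (9) with $N_c=N^0$ and $s=t$. Near this point, the matrices in (9) with $j>n$ are singular exactly when $s(N_c)=(s_{n+1},\dots,s_q)$ for every $c$. By the matrix determinant lemma, those with $j\le n$ are then singular exactly when

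$$g_{cj}^T\Lambda_{N_c}(t_j)h_{cj}=g_{cj}^T\Lambda_{N^0}(t_j)h_{cj}.$$

These equations hold at $N_c=N^0$, and their linearization is (10). So the solution is isolated. Moreover $Q_{c,L}=I$ there.

Finally, multiply all the matrices of cluster $c$ on the left by $A_c^{-1}$. This gives property 1 and preserves properties 2 and 3. ∎

#### 3) State-space model for the twins

Factor each normalized matrix anew as $M_{cj}^*=h_jg_j^T$. Let $\bar H_c$ have columns $h_j$, and let $\Gamma_c$ have rows $g_j^T/t_j$. Property 1 says that $\bar H_c\Gamma_c=I$. Put

$$\Pi_c=\Gamma_c\Gamma_c^T+I-\bar H_c^T(\bar H_c\bar H_c^T)^{-1}\bar H_c.$$

Then $\Pi_c\bar H_c^T=\Gamma_c$. Also $\Pi_c\succ0$: a null vector must have the form $\bar H_c^Tw$ and satisfy $0=\Gamma_c^T\bar H_c^Tw=w$.

For small $\delta>0$, take

$$D^*=\delta\operatorname{diag}(t_1,\dots,t_n),\qquad H_c^*=\delta^{-1/2}\bar H_c,\qquad \operatorname{Cov}W_c=\Pi_c-D^*\Pi_cD^*\succ0.$$

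Then $Z_c^*=\sum_jM_{cj}^*/(z-\delta t_j)$. If we write the poles of the model as $\delta s_j$, then

$$\|Z_c-Z_c^*\|^2=\sum_{i\ge0}\delta^{2i}\|Q_{c,i}(s,M)\|^2. \tag{11}$$

In case (a), give the same data to all $\ell$ clusters. They can then share one state.

The anchor observes $\Theta_1$ through the row $\gamma\delta^{-1/2}h^T$, where $h$ is chosen so that neither $h$ nor $\Pi_1h$ has a zero entry. Its function $Z^*$ has a nonzero residue $\gamma^2b_j^*$ at each pole $\delta t_j$ with $j\le n$. Put $b_j^*=0$ and $M_{cj}^*=0$ for $j>n$, and write the anchor's model residues as $\gamma^2b_j$. Then

$$J=\gamma^4J_0(s,b)+J'(s,M),$$

where $J_0$ comes from the anchor, $J'$ is the sum of (11) over the other clusters, and neither depends on $\gamma$.

#### 4) Rest of the proof

Let $\mathcal C$ be any nonempty set of the $\ell$ clusters in case (a), and the set of all $\nu$ clusters in case (b). Within the rank constraints, let $U$ be the product of the open balls of radius $\eta$ around

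- $t_j$, for each $s_j$;
- $b^*$, for $b$;
- $M_c^0$, for each $M_c$ with $c\in\mathcal C$;
- $M_c^*$, for each $M_c$ with $c\notin\mathcal C$.

Let $\mathcal K$ be the product of the corresponding closed balls. Choose $\eta$ so small that the intervals for the $s_j$ are disjoint and the balls around $M_c^0$ and $M_c^*$ are disjoint. By Lemma 3 we may also require two things on $\mathcal K$. The system (8) for the clusters in $\mathcal C$ has only its central solution, and $Q_{c,L}\ne0$ for $c\in\mathcal C$. The latter gives $J>0$ on $\mathcal K$.

The zero set of $J_0$ in $\mathcal K$ is

$$\mathcal K_0=\{b=b^*,\ s_j=t_j\text{ for }j\le n\}.$$

Consider a minimizer of $J'$ on $\mathcal K_0$. For $c\notin\mathcal C$ it has $M_c=M_c^*$, since that choice, and only that choice, makes (11) zero whatever the extra poles are.

Suppose that one of its other coordinates lies on the boundary of its ball. By compactness and isolation,

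$$\sum_{c\in\mathcal C}\sum_{i<L}\|Q_{c,i}\|^2\ge c_0,$$

with $c_0>0$ independent of $\delta$. Then (11) gives $J'\ge c_0\delta^{2L-2}$. At the center, however, $J'=O(\delta^{2L})$. For small $\delta$ this is a contradiction, so every minimizer of $J'$ on $\mathcal K_0$ lies in $U$.

Fix such a $\delta$. As $\gamma\to\infty$, the minimizers of $\gamma^4J_0+J'$ on $\mathcal K$ accumulate only at minimizers of $J'$ on $\mathcal K_0$. For large $\gamma$ they therefore all lie in $U$, and $U$ is a trap for $J$.

There are finitely many sets $\mathcal C$, so the same $\eta$, $\delta$ and $\gamma$ serve for all of them, and the resulting traps are disjoint. Lemmas 2 and 1 complete the proof. ∎

### C. Proof of Theorem 3

Orthogonal changes of coordinates within the clusters do not affect $f$. By Lemmas 1 and 2, it suffices to find traps for $J$ when every cluster has the same $2\times2$ observation matrix $H$, with $H^TH=\left(\begin{smallmatrix}1&\kappa\\ \kappa&1\end{smallmatrix}\right)$.

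Write $D^*=\lambda I+\delta A^*$, and use the parametrization

$$Z_c=H(zI-\lambda I-\delta A_c)^{-1}(D^*+\delta Y_c)H^T,$$

where all the $A_c$ have the same distinct real eigenvalues $\tau\pm\sigma$. For bounded $Y_c$ and small $\delta$, these are coordinates on an open set of models. Indeed, two $2\times2$ residues of rank at most one with an invertible sum are complementary projectors multiplied by that sum.

Put $\tilde A_c=H(A_c-A^*)H^T$ and $\tilde Y_c=HY_cH^T$. As $\delta\to0$, uniformly on compact sets,

$$\delta^{-2}J\to\sum_c\Big\|\frac{\lambda\tilde A_c}{(z-\lambda)^2}+\frac{\tilde Y_c}{z-\lambda}\Big\|^2=\sum_c\Big(c_1\|\tilde A_c\|^2+c_2\|\tilde Y_c+c_3\tilde A_c\|^2\Big),$$

with constants $c_1,c_2>0$ and $c_3$. Since the $Y_c$ are free, it is enough to find a strict local minimum of $\sum_c\|\tilde A_c\|^2$ with positive value.

In the orthonormal basis where $H^TH=\operatorname{diag}(1+\kappa,1-\kappa)$, we have $A^*=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Near $A_c=e_c\bar eA^*$, write

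$$A_c=\begin{pmatrix}\tau+\alpha_c&\beta_c+\xi_c\\ \beta_c-\xi_c&\tau-\alpha_c\end{pmatrix},\qquad \beta_c=e_c\sqrt{\sigma^2-\alpha_c^2+\xi_c^2}.$$

Then

$$\tfrac12\|\tilde A_c\|^2=(1+\kappa^2)(\tau^2+\alpha_c^2)+4\kappa\tau\alpha_c+(1-\kappa^2)\big((\beta_c-1)^2+\xi_c^2\big).$$

Expand the sum around $\sigma=\bar e$ and $\tau=\alpha_c=\xi_c=0$. Its value there is $K(1-\kappa^2)(1-\bar e^2)>0$, and its linear part vanishes. Its quadratic part is

$$\sum_c\Big[(1-\kappa^2)\Big((\sigma-\bar e)^2+\Big(2-\frac{e_c}{\bar e}\Big)\xi_c^2\Big)+(1+\kappa^2)\tau^2+4\kappa\tau\alpha_c+u_{e_c}\alpha_c^2\Big],$$

where $u_\pm=2\kappa^2\pm(1-\kappa^2)/\bar e$.

Condition (5) implies $\bar e>1/2$ and $\kappa^2>1/3$. It also implies

$$(2\kappa^2\bar e)^2>\kappa^2(1+\kappa^2)>(1-\kappa^2)^2,$$

so that $u_\pm>0$. Hence the coefficients of all the $\xi_c^2$ and $\alpha_c^2$ are positive.

A fraction $(1\pm\bar e)/2$ of the clusters has $e_c=\pm1$, so the average of $1/u_{e_c}$ is $(3\kappa^2-1)/(u_+u_-)$. After completing the squares in the $\alpha_c$, the coefficient of $K\tau^2$ is

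$$1+\kappa^2-\frac{4\kappa^2(3\kappa^2-1)}{u_+u_-}=\frac{(1-\kappa^2)^2}{u_+u_-}\Big(4\kappa^2-\frac{1+\kappa^2}{\bar e^2}\Big),$$

which is positive by (5). The quadratic part is therefore positive definite.

Any sufficiently small ball around this minimum is a trap for the limit function, and hence for $J$ when $\delta$ is small. The poles in it are $\lambda+\delta(\tau\pm\sigma)$. Different sign vectors give disjoint balls, since $\beta_c$ has the sign of $e_c$. ∎

### D. Proof of Proposition 1

Drop the cluster index. Realize a local minimum by $(D_a,H,G)$, and put $F=D_a-GH$. Stability and being nonderogatory are open conditions. So $(F,G,H)$ is a local minimum among all realizations of order $q$.

*Non-minimal realizations.* We move among equivalent realizations, as is done for linear networks in [11]. If $(F,G)$ is uncontrollable, choose a basis in which

$$F=\begin{pmatrix}F_1&F_{12}\\0&F_2\end{pmatrix},\qquad G=\begin{pmatrix}G_1\\0\end{pmatrix},\qquad H=(H_1\ \ H_2).$$

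Replacing $H_2$ by $H_2+\Lambda$ and $F_2$ by $F_2+tI$ leaves the predictor unchanged. For small $\Lambda$ and $t$, the new point is therefore still a local minimum. It is stationary with respect to a perturbation $\Gamma$ of the lower block of $G$. Subtracting the conditions for $\Lambda$ and for $0$ gives

$$\sum_{i\ge0}\operatorname{tr}\Big(\Lambda(F_2+tI)^i\,\Gamma\ \mathsf E\big[R(k-i-1)\epsilon(k)^T\big]\Big)=0.$$

By linearity this holds for all complex $\Lambda$ and $\Gamma$. Take the rows of $\Lambda$ proportional to a left eigenvector of $F_2$, with eigenvalue $w$. Then

$$\sum_{i\ge0}(w+t)^i\,\mathsf E[R(k-i-1)\epsilon(k)^T]=0$$

for all small real $t$. By the identity theorem, every coefficient vanishes. So $\epsilon$ is orthogonal to the past and is the innovation. The unobservable case is the transpose of this argument.

*Minimal realizations.* Let $\xi(k+1)=F^*\xi(k)+G^*R(k)$ be the true Kalman predictor, in which $F^*$ is stable. Put

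$$\psi(k)=\sum_{i\ge0}(F^T)^iH^T\epsilon(k+i).$$

Stationarity in $(F,G)$ says that $\psi(k+1)$ is orthogonal to $\phi(k)$ and $R(k)$. The projection of $\psi(k)$ on the measurements before time $k$ has the form

$$\hat\psi(k)=A\xi(k)-O\phi(k),$$

where $A$ is a $q\times n$ matrix and $O\succ0$ is the observability Gramian of $(F,H)$.

Thus $\hat\psi(k+1)$ is orthogonal to $\phi(k)$ and $R(k)$, and hence to $\phi(k+1)$. This gives $A\,\mathsf E[\xi\phi^T]=O\operatorname{Cov}\phi$. The right side is invertible by controllability. So $q=n$ and $A$ is invertible.

Put $\zeta=A^{-1}\hat\psi=\xi-A^{-1}O\phi$. The difference $F^*\zeta(k)-\zeta(k+1)$ is a linear function of $\phi(k)$ and $R(k)$, so it is orthogonal to $\zeta(k+1)$. Hence

$$\operatorname{Cov}\zeta\preceq F^*(\operatorname{Cov}\zeta)F^{*T},$$

and the stability of $F^*$ forces $\zeta=0$. The optimal prediction is therefore a linear function of $\phi(k)$, and stationarity in $H$ shows that it equals $H\phi(k)$. ∎
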